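\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dc}{d_{\mathrm{conv}}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[The critical dimension for the overlap]{On the critical dimension in the central limit theorem for the overlap in the Hopfield model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

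\begin{quote}
{\small {\bf Abstract:}
We study the Hopfield model with $n$ neurons and $p=o(n)$ independent, uniformly distributed binary patterns, away from the critical point. At low temperature without field we condition on a small neighbourhood of one retrieval state. For almost all patterns, the entire $p$-dimensional overlap is asymptotically normal, uniformly over convex sets, if and only if $p=o(n^{3/4})$ in the paramagnetic phase, and if and only if $p=o(n^{2/3})$ in the magnetized phase. Below these thresholds we prove a local limit theorem in total variation, with a rate of convergence. The rate has the exact order for $p\ge Cn^{2/3}$ and for $p\ge Cn^{1/2}$, respectively.}
\end{quote}

\section{Introduction}

\subsection{The Hopfield model}
The Hopfield model \cite{Hop} is a mean-field spin system which serves as a model of an associative memory. A state of the network is a vector $\sigma\in\{-1,1\}^n$, and the couplings are built from $p=p(n)$ patterns. We take the entries $(\xi_i^\mu)_{i,\mu\ge1}$ of the patterns to be independent and uniform on $\{-1,1\}$. Put $\xi_i=(\xi_i^1,\dots,\xi_i^p)^t$ and
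\[
S_n=\sum_{i=1}^n\xi_i\sigma_i\in\R^p .
\]
The vector $S_n/n$ is the {\it overlap}. Its $\mu^{\rm th}$ coordinate measures the agreement of $\sigma$ with the $\mu^{\rm th}$ pattern. At inverse temperature $\beta>0$, with a field $h\ge0$ in the direction of the first pattern, the Gibbs measure is
\begin{equation}\label{gibbs}
P_{n,\beta,h,\xi}(\sigma)\propto\exp\Bigl(\frac{\beta}{2n}|S_n|^2+h\ip{S_n}{e_1}\Bigr).
\end{equation}
Let $x^*$ be the largest solution of the Curie-Weiss equation $x=\tanh(\beta x+h)$. We exclude the critical point $(\beta,h)=(1,0)$, for which we refer to \cite{GL,Tal01}. There remain the {\it paramagnetic phase} $h=0$, $\beta<1$, where $x^*=0$, and the {\it magnetized phase} $h>0$ or $\beta>1$, where $x^*>0$.

For $p/n\to0$ the law of large numbers for the overlap is due to Bovier, Gayrard and Picco \cite{BGP}. Gentz \cite{Gentz} proved a central limit theorem for a fixed number $k$ of coordinates if $p^3\log p=o(n)$, and in the paramagnetic phase if $p^2\log p=o(n)$. Bovier and Gayrard \cite{BG} reached $p=o(n)$, again for fixed $k$. Eichelsbacher and Martschink \cite{EM} obtained rates of convergence by Stein's method. For fixed $k$ their bound is at least $p^2/\sqrt n$, so it needs $p=o(n^{1/4})$. They treat the entire overlap for fixed $p$, with the rate $n^{-1/2}\log n$ for non-smooth test functions such as indicators of convex sets. More recent normal approximations for general Ising models \cite{FXZ,LDM} concern one-dimensional projections, and \cite{Loewe} studies a growing number of spins rather than of overlaps.

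The order parameter of the model, however, is the entire vector, and its dimension grows with $n$. We ask for how many patterns this vector is Gaussian. Even for independent spins, the general bound of Bentkus \cite{Ben05} for convex sets gives only $p^{7/4}/\sqrt n$. We determine the exact threshold at every non-critical $(\beta,h)$. It lies beyond $\sqrt n$, and it is different in the two phases.

\subsection{Statement of the main results}

{\it General assumption.} The parameters $\beta>0$ and $h\ge0$ are fixed, $(\beta,h)\ne(1,0)$, and $\alpha:=p/n\to0$. If $h=0$ and $\beta>1$, then $P$ denotes the measure \eqref{gibbs} conditioned on $|S_n/n-x^*e_1|\le\rho$. Here $\rho\in(0,\rho_0]$ is fixed, and $\rho_0=\rho_0(\beta)>0$ is chosen in Lemma \ref{loc}. In all other cases $P$ is \eqref{gibbs} itself, and we put $\rho=\infty$.

We study, under $P$ and for fixed patterns, the vector
\[
W:=\sqrt n\Bigl(\frac{S_n}{n}-x^*e_1\Bigr)\in\R^p .
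\]
Let $\gamma_n$ be the normal distribution with the same mean and covariance matrix as $W$. For two distributions on $\R^p$ put
\[
\dc(\nu,\gamma):=\sup\{|\nu(K)-\gamma(K)|:K\subset\R^p\text{ convex and Borel}\},
\]
and let $\dtv$ be the supremum over all Borel sets. In these distances a random vector stands for its law.

The vector $W$ takes its values in a coset $\mathcal L_0$ of the lattice $n^{-1/2}\bigl(4\Z^p+\Z(2,\dots,2)^t\bigr)$. A fundamental cell of this lattice is
\[
D:=n^{-1/2}\bigl([-1,1)\times[-2,2)^{p-1}\bigr).
\]
Let $U$ be uniform on $D$ and independent of everything else. Adding $U$ to $W$ spreads each point mass evenly over its cell. Finally, put $r=4$ in the paramagnetic phase, $r=3$ in the magnetized phase, and
\begin{equation}\label{eps}
\eps_n:=\sqrt n\,\alpha^{r/2}=
\begin{cases}
p^2/n^{3/2}&\text{in the paramagnetic phase},\\
p^{3/2}/n&\text{in the magnetized phase}.
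\end{cases}
\end{equation}

\begin{theorem}\label{upper}
Under the general assumption there is a constant $C=C(\beta,h,\rho)$ such that, for almost all $\xi$ and all $n\ge n_0(\xi)$,
\[
\dtv(W+U,\gamma_n)+\dc(W,\gamma_n)\le C\Bigl(\sqrt{\frac pn}+\eps_n\Bigr).
\]
\end{theorem}

The bound on the first term is a local limit theorem: it controls $\sum_{y\in\mathcal L_0}|P(W=y)-\gamma_n(y+D)|$. The next result shows that the term $\eps_n$ cannot be improved by any other choice of centering and covariance.

\begin{theorem}\label{lower}
Under the general assumption there are constants $c,K_0>0$, depending only on $(\beta,h,\rho)$, such that for almost all $\xi$ and all $n\ge n_0(\xi)$ with $\eps_n\ge K_0\sqrt{p/n}$,
\[
\inf_\gamma\dc(W,\gamma)\ge c\min\{1,\eps_n\}.
\]
The infimum runs over all Gaussian measures on $\R^p$. If $\eps_n\to\infty$, the infimum tends to $1$ for almost all $\xi$.
\end{theorem}

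Together the two theorems give the critical dimension.

\begin{cor}
Under the general assumption, for almost all $\xi$, we have $\dc(W,\gamma_n)\to0$ if and only if
\[
p=\begin{cases}
o(n^{3/4})&\text{in the paramagnetic phase},\\
o(n^{2/3})&\text{in the magnetized phase}.
\end{cases}
\]
If this condition fails, no sequence of Gaussian measures approximates $W$ in $\dc$.
\end{cor}

\begin{remark}
The distance $\dc(W,\gamma_n)$ has the exact order $\min\{1,\eps_n\}$ for $p\ge Cn^{2/3}$ in the paramagnetic phase and for $p\ge Cn^{1/2}$ in the magnetized phase. For bounded $p$ we obtain the rate $n^{-1/2}$ without a logarithm. This is optimal, because the first coordinate of $W$ has atoms of that size. In the range between, we do not claim that $\sqrt{p/n}$ is optimal for convex sets.
\end{remark}

\begin{remark}
The exponents have a simple explanation. For a spin with mean $x^*$, the first non-vanishing cumulant beyond the variance has order $r$. For $p\ge\sqrt n$, the corresponding tensor $n^{-r/2}\sum_i(\xi_i^1\xi_i)^{\otimes r}$ has Euclidean norm of order $\eps_n$.
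\end{remark}

The proof of Theorem \ref{upper} starts from Fourier inversion on a lattice of growing dimension, as in asymptotic enumeration and discrepancy theory \cite{BH,FS,IM,KLP}. For $p\gg\sqrt n$ the second-order Taylor polynomial at the saddle point is no longer accurate enough. We choose the quadratic approximation by a fixed point argument, so that the remainder has almost no mean gradient and mean Hessian. This is a complex version of the stationarity equations of Gaussian variational inference. Katsevich and Rigollet \cite{KR} exploit those equations for smooth densities, in the range $p^2\ll n$.

For Theorem \ref{lower} we use the Hubbard-Stratonovich transformation and the local convexity familiar from \cite{BG2}. The main observation is that, up to a small error, the log-likelihood ratio with respect to a competing Gaussian measure is a difference of two convex functions with small fluctuations. A sublevel set of one of them separates the two measures.

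Section 2 contains two general results on the convex distance. Section 3 collects auxiliary results on the model, and the theorems are proved in Section 4. The estimates for the random patterns are proved in the Appendix.

\section{Normal approximation on convex sets}

We write $|\cdot|$ for the Euclidean (Hilbert-Schmidt) norm of vectors, matrices and tensors, and $\|\cdot\|$ for the operator norm. Integrals are written $\nu(F)$, and $H(\cdot|\cdot)$ is the relative entropy. A probability measure on $\R^d$ is called {\it $\kappa$-regular} if it has a density $e^{-V}$ with $\kappa^{-1}\Id\le\nabla^2V\le\kappa\,\Id$. In this section, constants depend only on $\kappa$ unless stated otherwise.

Let $\nu$ be $\kappa$-regular, and let $\gamma$ be $\kappa$-regular and Gaussian. We use the following known facts.
\begin{itemize}
\item[(F1)] $\Var_\nu F\le C\nu(|\nabla F|^2)$, and $\nu(|F-\nu(F)|\ge u)\le2e^{-cu^2}$ for $1$-Lipschitz $F$; see \cite{BGL}. Applied to $(F-\nu(F))^2$, the first inequality gives $\|F-\nu(F)\|_{L^4(\nu)}\le C\|\nabla F\|_{L^4(\nu)}$.
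\item[(F2)] $\gamma(e^{F-\gamma(F)})\le\gamma(e^{C|\nabla F|^2})$ (Maurey and Pisier \cite{Pis}).
\item[(F3)] There is a coupling of $\nu$ and $\gamma$ with mean square distance at most $CH(\nu|\gamma)$ (Talagrand \cite{Tal96}).
\item[(F4)] $\Var_\gamma F\ge c\,|\gamma(\nabla^kF)|^2$ for $1\le k\le4$, by the Hermite expansion.
\item[(F5)] For convex $K$, let $K^s$ be the set of points within distance $s$ of $K$, and $K^{-s}$ the set of points whose closed $s$-ball lies in $K$. Then $\gamma(K^s\setminus K^{-s})\le Cd^{1/4}s$ (Ball \cite{Ball}; see \cite{Ben03}).
\end{itemize}

The first result removes the smoothing by $U$. Combining (F5) with $|U|\le2\sqrt\alpha$ would cost $p^{3/4}/\sqrt n$, which is too much. For $y\in\R^p$ let $[y]$ be the point of $\mathcal L_0$ with $y\in[y]+D$.

\begin{prop}\label{round}
Let $W$ take values in $\mathcal L_0$, and let $\gamma$ be a $\kappa$-regular Gaussian measure on $\R^p$. Then
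\[
\dc(W,\gamma)\le C\bigl(\dtv(W+U,\gamma)+\sqrt\alpha\bigr).
\]
\end{prop}

\begin{proof}
Let $\Delta$ be the expression in brackets, let $K$ be convex, and let $G\sim\gamma$. For a unit vector $e$, Hoeffding's inequality gives $P(\ip eU\ge s)\le e^{-ns^2/8}$.

For fixed $y$, the vector $U'=y+U-[y+U]$ is again uniform on $D$, and $[y+U]-y=U-U'$. If $y$ has distance $s$ from $K$, a separating hyperplane therefore gives $P([y+U]\in K)\le2e^{-ns^2/32}$. Also $W=[W+U]$ and $\dtv(G,G+U)\le C\sqrt\alpha$. With (F5) we get
\begin{equation}\label{oneside}
P(W\in K)\le P([G+U]\in K)+C\Delta\le\gamma(K)+C\Delta .
\end{equation}

For the other direction put $s_0=4/\sqrt n$. If $y\notin K$ has distance $s\ge0$ from $K$, then $P(y+U\in K^{-s_0})\le e^{-2}e^{-ns^2/8}$. Let $u\ge0$ be an independent random variable with $P(u\ge s)=e^{-ns^2/8}$. Then
\[
\gamma(K)-C\Delta\le P(W+U\in K^{-s_0})\le P(W\in K)+e^{-2}P(W\in K^u\setminus K).
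\]
By \eqref{oneside} for $K^u$ and (F5), the last probability is at most $\gamma(K)-P(W\in K)+C\Delta$. Rearranging gives $\gamma(K)-P(W\in K)\le C\Delta$.
\end{proof}

The second result produces separating convex sets.

\begin{prop}\label{detect}
For every $\kappa$ there is a $c_0>0$ with the following property. Let $\nu$ and $\gamma$ be $\kappa$-regular measures on $\R^p$ whose means are at distance at most $\kappa$, with $\gamma$ Gaussian. Suppose that
\[
L:=\log\frac{d\nu}{d\gamma}=R_0+R_1+(\text{a polynomial of degree at most two}),
\]
where $R_0,R_1$ are smooth with compact support. Let $\tau^2:=\Var_\gamma L>0$, and assume that
\[
\|\nabla^2R_0\|\le\theta,\quad|\nabla R_0|\le\theta\sqrt p,\quad\|\nabla^2R_1\|\le c_0,\quad\gamma(|\nabla^3R_1|^2)\le c_0\tau^2 .
\]
Then
\begin{enumerate}
\item[(a)] $\dc(\nu,\gamma)\ge1-C(\tau^2+\theta^2p)/\tau^4$;
\item[(b)] if $\theta\sqrt p\le\kappa'\tau$, then $\dc(\nu,\gamma)\ge c(\kappa,\kappa')\min\{1,\tau\}$.
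\end{enumerate}
\end{prop}

\begin{proof}
Put $J:=\nu(L)-\gamma(L)=H(\nu|\gamma)+H(\gamma|\nu)$. We first show
\begin{equation}\label{jeff}
J\ge c\tau^2 .
\end{equation}
For this we may assume, after an affine change of variables, that $\gamma$ is standard and $\|\nabla^2L\|\le C$. Let $(B_s)$ be a Brownian motion and $u_s=\lambda\E[\nabla L(B_1)|B_s]$ with $\lambda>0$. The Clark-Ocone formula gives $\E\int_0^1|u_s|^2ds=\lambda^2\tau^2$. The law of $B_1+\int_0^1u_s\,ds$ has relative entropy at most $\frac12\E\int_0^1|u_s|^2ds$ with respect to $\gamma$; see \cite{Leh}. The Gibbs variational inequality and Taylor's formula yield
\[
0=\log\gamma(e^L)\ge\E L\Bigl(B_1+\int_0^1u_s\,ds\Bigr)-\frac{\lambda^2\tau^2}2
\ge\gamma(L)+\lambda\tau^2-\frac{1+C}{2}\lambda^2\tau^2 .
\]
With $\lambda=1/(1+C)$ we get $H(\gamma|\nu)=-\gamma(L)\ge c\tau^2$, which proves \eqref{jeff}.

Let $R_1^\perp$ be $R_1$ minus its projection in $L^2(\gamma)$ onto the polynomials of degree at most two. Its gradient and Hessian have mean zero under $\gamma$. Hence $\|\nabla^2R_1^\perp\|\le2c_0$, and two applications of (F1) give $\gamma(|\nabla R_1^\perp|^2)\le Cc_0\tau^2$. Taylor's formula along the coupling in (F3) shows, for small $c_0$,
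\begin{equation}\label{R1}
|\nu(R_1^\perp)-\gamma(R_1^\perp)|\le C\sqrt{c_0\tau^2J}+Cc_0J\le J/2 .
\end{equation}

Let $\mu$ be the mean of $\gamma$, and write
\[
L-R_1^\perp=R_0+Q,\qquad Q(x)=\mathrm{const}+\ip b{x-\mu}+\tfrac12\ip{x-\mu}{B(x-\mu)} .
\]
Put $s^2:=J+\theta^2p$. By (F1) and \eqref{jeff} we have $\Var_\gamma Q\le Cs^2$, so (F4) gives $|b|+|B|\le Cs$. Let $B_-\ge0$ be the negative part of the symmetric matrix $B$. The functions
\[
F_2(x):=\tfrac12\ip{x-\mu}{(\theta\,\Id+B_-)(x-\mu)},\qquad F_1:=R_0+Q+F_2
\]
are convex. They satisfy $|\nabla F_j(x)|\le Cs+|B_j(x-\mu)|$ for matrices $B_j$ with $|B_j|\le Cs$. Under both measures, $\ip e{x-\mu}$ has $L^4$-norm at most $C|e|$. So $\nabla F_j$ has $L^4$-norm at most $Cs$, and by (F1) the fourth central moment of $F_j$ is at most $Cs^4$ under both measures.

By \eqref{R1}, one of these functions, say $F$, satisfies $\ell:=|\nu(F)-\gamma(F)|\ge J/4$. The sets $\{F\le t\}$ are convex. Chebyshev's inequality at the midpoint of the two means gives
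\begin{equation}\label{cheb}
\dc(\nu,\gamma)\ge1-Cs^2/\ell^2,
\end{equation}
and (a) follows from \eqref{jeff}.

In case (b) we have $s\le C\sqrt J$, with constants now also depending on $\kappa'$. By \eqref{cheb} we may assume $\ell\le Cs$. Normalize $\gamma(F)=0$. Then both measures give mass at most $Cs^4/t^4$ to $\{|F|\ge t\}$. The squared Hellinger distance is at most the relative entropy, so by Cauchy-Schwarz
\[
|\nu(A)-\gamma(A)|^2\le2J\bigl(\nu(A)+\gamma(A)\bigr)
\]
for every Borel set $A$. For every $T>0$ this gives
\[
\frac J4\le\int_\R|\nu(F\le t)-\gamma(F\le t)|\,dt\le2Ts\,\dc(\nu,\gamma)+\frac{Cs\sqrt J}{T}.
\]
Choose a constant $T$ for which the last term is at most $J/8$. Then $\dc(\nu,\gamma)\ge c\sqrt J\ge c\tau$.
\end{proof}

\section{Auxiliary results}

From now on constants may depend on $(\beta,h,\rho)$, and $n$ is large. A quantity is {\it negligible} if it is $O(n^{-k})$ for every $k$. The bracket $\ip\cdot\cdot$ is extended bilinearly to complex vectors.

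Replacing $(\xi_i,\sigma_i)$ by $(\xi_i^1\xi_i,\xi_i^1\sigma_i)$ does not change $S_n$. We therefore assume $\xi_i^1=1$. The other entries remain independent uniform signs. Put
\[
\eta_i=\frac{\xi_i}{\sqrt n},\qquad M=\sum_i\eta_i\eta_i^t,\qquad m=x^*\Bigl(\sum_i\eta_i-\sqrt n\,e_1\Bigr),
\]
as well as $a=\beta x^*+h$ and $v=1-(x^*)^2$. Note that $|\eta_i|^2=\alpha$. Let $P_*$ be the law under which the spins are independent with mean $x^*$. Expanding the square in \eqref{gibbs} gives
\begin{equation}\label{tilt}
W=m+\sum_i\eta_i(\sigma_i-x^*),\qquad dP\propto e^{\beta|W|^2/2}\,\mathbf 1_{\{|W|\le\rho\sqrt n\}}\,dP_* .
\end{equation}
The Laplace transform of $\sigma_i-x^*$ under $P_*$ is
\[
F(\zeta)=e^{-x^*\zeta}\,\frac{\cosh(a+\zeta)}{\cosh a}.
\]
The function $f=\log F$ is holomorphic for $|\operatorname{Im}\zeta|<\pi/2$. On the real line its derivatives of order at least two are bounded, and $f(s)\le s^2/2$. The function $f(\zeta)-v\zeta^2/2$ vanishes at $0$ to the exact order $r$, because $f'''(0)=-2x^*v$, and $f^{(4)}(0)=-2$ if $x^*=0$.

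We recall two facts about the Curie-Weiss model \cite{Ellis}. First, $\beta v<1$. Second, if $h>0$ or $\beta<1$, then $s=0$ is the unique global maximum point of $f(s)-s^2/(2\beta)$.

Fix a smooth radial function $\chi:\mathbb C\to[0,1]$ which equals $1$ for $|\zeta|\le1$ and $0$ for $|\zeta|\ge2$. Define
\[
g_\delta(\zeta):=\chi(\zeta/\delta)\bigl(f(\zeta)-v\zeta^2/2\bigr).
\]
We use $g_\delta$ either on $\mathbb C=\R^2$ with $\delta\le1/2$, or on $\R$ with any $\delta>0$. In both cases Taylor's formula bounds the real derivatives, uniformly in $\delta$, by
\begin{equation}\label{g}
|\nabla^jg_\delta(\zeta)|\le C|\zeta|^{k-j},\qquad 2\le k\le r,\quad0\le j\le k .
\end{equation}

Put $\bar p=p+\log n$, $\bar\alpha=\bar p/n$, and
\[
\mathbb T=\sqrt n\,\bigl([-\pi/2,\pi/2]\times[-\pi/4,\pi/4]^{p-1}\bigr).
\]
The next two lemmas are proved in the Appendix.

\begin{lemma}\label{pat}
For almost all $\xi$ and all large $n$ the following hold.
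\begin{enumerate}
\item[(a)] $\|M-\Id\|\le C\sqrt{\bar\alpha}$, and for every set $I$ of $k\ge1$ sites,
\[
\Bigl\|\sum_{i\in I}\eta_i\eta_i^t\Bigr\|\le\frac Cn\Bigl(p+k\log\frac{en}k\Bigr).
\]
\item[(b)] $|m|^2\le C\bar p$ and $\max_i\ip m{\eta_i}^2\le C\bar\alpha\log n$. If $p\le n^{3/4}$, then $\sum_i\ip m{\eta_i}^4\le Cn\bar\alpha^2$.
\item[(c)] $|\sum_ic_i\eta_i^{\otimes3}|^2\le C(\alpha^3+\alpha/n)\sum_i|c_i|^2$ for all $c_1,\dots,c_n\in\mathbb C$. If $p\ge\sqrt n$, then
\[
\Bigl|\sum_ic_i\eta_i^{\otimes r}\Bigr|^2\le C\alpha^r\sum_i|c_i|^2\quad\text{and}\quad\Bigl|\sum_i\eta_i^{\otimes r}\Bigr|^2\ge\frac{\eps_n^2}2 .
\]
\item[(d)] If $p\le n^{3/4}$, then $\sum_i\sin^2\ip t{\eta_i}\ge n^{4/5}/5$ for all $t\in\mathbb T$ with $|t|\ge n^{2/5}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{hess}
Fix $K,\Lambda\ge1$ and let $g=g_\delta$ with $\delta=\Lambda\sqrt{\alpha\log n}$. For $x\in\R^p$ put
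\[
G_1(x)=n\,\E_\xi\,g(\ip x{\eta_1}),\qquad G_0(x)=\sum_ig(\ip x{\eta_i})-G_1(x),
\]
where $\E_\xi$ averages over the patterns. For almost all $\xi$ and all large $n$ with $p\ge\sqrt n$,
\[
\sqrt p\sup_{|x|\le2K\sqrt p}\|\nabla^2G_0(x)\|\le C(K,\Lambda)\,\eps_n\bigl(1+\sqrt\alpha\log^3n\bigr).
\]
\end{lemma}

We fix patterns for which Lemma \ref{pat} holds.

\begin{lemma}\label{loc}
One can choose $\rho_0(\beta)>0$ such that $P(|W|\ge u)\le\exp(C\bar p-cu^2)$ for all $u\ge0$.
\end{lemma}

\begin{proof}
We claim that for some $\beta'>\beta$,
\begin{equation}\label{subg}
\sum_if(\ip x{\eta_i})\le\frac{|x|^2}{2\beta'}\qquad\text{whenever }|x|\le\beta'\rho\sqrt n .
\end{equation}
If $\rho=\infty$, the two Curie-Weiss facts and the linear growth of $f$ give $\sup_{s\ne0}f(s)/s^2<1/(2\beta)$. The claim follows since $\|M\|\to1$.

Otherwise choose $v<v'<1/\beta'<1/\beta$, and $s_0>0$ such that $f(s)\le v's^2/2$ for $|s|\le s_0$. At most $2(\beta'\rho/s_0)^2n$ sites have $|\ip x{\eta_i}|>s_0$. By Lemma \ref{pat}(a) they contribute an arbitrarily small multiple of $|x|^2$, provided that $\rho_0$ is small. This proves \eqref{subg}.

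Chernoff's bound now gives $P_*(\ip e{W-m}\ge u)\le e^{-\beta'u^2/2}$ for unit vectors $e$ and $0\le u\le\rho\sqrt n$. Take a union bound over a net of the sphere with small fixed mesh, and use $|m|^2\le C\bar p$. For some $\beta''>\beta$ this yields
\[
P_*(|W|\ge u)\le\exp(C\bar p-\beta''u^2/2),\qquad0\le u\le\rho\sqrt n .
\]
The normalizing constant in \eqref{tilt} is at least $1/2$, because $|W|^2$ has $P_*$-mean at most $|m|^2+p=o(n)$. Summing over the shells $u+j\le|W|<u+j+1$ proves the lemma.
\end{proof}

\section{Proofs of the Theorems}

\begin{proof}[Proof of Theorem \ref{upper}]
Put $\Delta=\sqrt\alpha+\eps_n$. We fix first a small $\delta>0$ and then a small $\eps_0>0$. The assertion is trivial for $\eps_n>\eps_0$. So we assume $\eps_n\le\eps_0$, and in particular $p\le n^{3/4}$. Write $g=g_\delta$, and let $\partial$ denote differentiation in the real direction.

\medskip\noindent{\it Step 1: The choice of the Gaussian measure.}
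Let $\mathcal K$ be the compact convex set of pairs $(u,B)$, with $u\in\R^p$ and $B$ real symmetric, such that
\[
|u|\le K\bar\alpha\sqrt n,\qquad\|B\|\le K\delta .
\]
If $r=4$ we require in addition $u=0$. The constant $K$ is chosen below, independently of $\delta$. Given $(u,B)\in\mathcal K$, put
\begin{equation}\label{xbar}
A=vM+B,\qquad\bar x=\beta(\Id-\beta vM)^{-1}(m+u).
\end{equation}
When $K\delta$ is small, the spectrum of $A$ lies in a fixed compact subset of $(0,1/\beta)$. Let
\[
x\sim N\bigl(\bar x,(A-\beta A^2)^{-1}\bigr),\qquad t\sim N(0,A^{-1})
\]
be independent, with expectation $\bE$. Put $z=x+\mathrm it$ and $\zeta_i=\ip z{\eta_i}$. Consider the continuous map
\[
(u,B)\mapsto(u',B'):=\Bigl(\sum_i\bE[\partial g(\zeta_i)]\,\eta_i,\ \sum_i\bE[\partial^2g(\zeta_i)]\,\eta_i\eta_i^t\Bigr).
\]
Its values are real by the symmetry $t\mapsto-t$. By \eqref{g}, $\|B'\|\le C\delta$. If $r=4$, then $\bar x=0$ and $g$ is even, so $u'=0$.

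If $r=3$, write $\bar x=\beta(1-\beta v)^{-1}m+x'$. Lemma \ref{pat}(a),(b) give $|x'|\le C(\bar\alpha\sqrt n+|u|)$. By \eqref{g},
\[
|\partial g(\zeta_i)|\le C|\zeta_i-\ip{x'}{\eta_i}|^2+C\delta|\ip{x'}{\eta_i}| .
\]
The first term has mean at most $C(\ip m{\eta_i}^2+\alpha)$. Using $\|M\|\le2$ and Lemma \ref{pat}(b), we obtain $|u'|\le C\bar\alpha\sqrt n+C\delta|u|$.

Thus $\mathcal K$ is mapped into itself if $K$ is large and $\delta$ is small. Brouwer's theorem provides a fixed point $(u,B)$, which we keep from now on. We have $|u|^2+|\bar x|^2\le C\bar p$. Moreover, for small $\eps_0$,
\begin{equation}\label{small}
\max_i|\ip{\bar x}{\eta_i}|\le\delta/2 .
\end{equation}
Indeed, the left side is zero for $r=4$. For $r=3$ it is at most $C\sqrt{\bar\alpha\log n}+\sqrt\alpha\,|x'|\le C\eps_n+o(1)$.

\medskip\noindent{\it Step 2: The remainder.}
Define
\[
R(z)=\sum_ig(\zeta_i)-\ip uz-\tfrac12\ip{z-\bar x}{B(z-\bar x)}-c_1,
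\]
where $c_1$ is chosen so that $\bE R=0$. The constant $c_1$ is real, and $|c_1|\le C\bar p$. We view $R$ as a function of $(x,t)\in\R^{2p}$.

The fixed point equations say that $\bE\nabla_xR=0$ and $\bE\nabla_x^2R=0$. On the event $\{\max_i|\zeta_i|<\delta\}$ the function $R$ is holomorphic, so there each derivative in $t$ equals $\mathrm i$ times the corresponding derivative in $x$. By \eqref{small} the complementary event has probability at most $Cne^{-c/\alpha}$, which is negligible. The first two derivatives of $R$ have second moments bounded by a power of $n$. Hence $|\bE\nabla R|$ and $|\bE\nabla^2R|$ are negligible.

Each of the eight blocks of $\nabla^3R$ has the form $\sum_ic_i\eta_i^{\otimes3}$ with $|c_i|\le C|\zeta_i|^{r-3}$. If $r=4$, then $\bE|\zeta_i|^2\le C\alpha$. Lemma \ref{pat}(c) therefore gives
\[
\bE|\nabla^3R|^2\le C(\alpha^3+\alpha/n)\,n\alpha^{r-3}\le C\Delta^2 .
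\]
Three applications of the Poincar\'e inequality (F1) yield
\begin{equation}\label{L2}
\bE|R|^2+\bE|\nabla R|^2\le C\Delta^2 .
\end{equation}
Since $\|\nabla^2R\|\le C\delta$ everywhere, the function $|\nabla R|$ is $C\delta$-Lipschitz. Its mean is bounded by \eqref{L2}. For small $\delta$, (F1) and (F2) thus give
\begin{equation}\label{expo}
\bE e^{16|\nabla R|^2}+\bE e^{16\re R}\le C .
\end{equation}

\medskip\noindent{\it Step 3: Fourier inversion.}
If $l$ is a non-zero difference of two points of $\mathcal L_0$, then $\int_{\mathbb T}e^{\mathrm i\ip tl}dt=0$. Hence, for $y\in\mathcal L_0$ and any $x\in\R^p$,
\[
P_*(W=y)=\frac1{\operatorname{vol}\mathbb T}\int_{\mathbb T}e^{-\ip z{y-m}}\prod_iF(\zeta_i)\,dt,\qquad z=x+\mathrm it .
\]
We take $x=x(y):=A^{-1}(y-m-u+B\bar x)$ and define
\[
\Psi(z)=\exp\Bigl(-\tfrac v2\ip z{Mz}-\ip uz-\tfrac12\ip{z-\bar x}{B(z-\bar x)}-c_1\Bigr)\prod_iF(\zeta_i).
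\]
After completing the square, the integrand is a positive constant times
\[
\Psi(z)\exp\bigl(-\tfrac12\ip x{Ax}-\tfrac12\ip t{At}\bigr).
\]
By \eqref{xbar}, the function $\exp(\frac\beta2|y|^2-\frac12\ip{x(y)}{Ax(y)})$ is proportional to the density $q(y)$ of $N(\bar y,\Gamma)$, where
\[
\bar y=\bar x/\beta,\qquad\Gamma=(A^{-1}-\beta\,\Id)^{-1}.
\]
Let $\varphi$ be the density of $N(0,A^{-1})$. By \eqref{tilt}, for $y\in\mathcal L_0$ with $|y|\le\rho\sqrt n$,
\begin{equation}\label{pi}
P(W=y)\ \propto\ \pi(y):=q(y)\int_{\mathbb T}\Psi(x(y)+\mathrm it)\,\varphi(t)\,dt .
\end{equation}
If $y$ has density $q$, then $x(y)$ has the law of $x$ in Step 1. We realize $x$ in this way under $\bE$.

Put $b_n=n^{0.39}$. For $|y|\le b_n$, the part $|t|\ge n^{2/5}$ of the integral in \eqref{pi} is negligible. To see this, use $|\cosh(s+\mathrm is')|^2=\cosh^2s-\sin^2s'$ and note that at most $2|x|^2$ sites have $|\ip x{\eta_i}|>1$. It follows that
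\[
\prod_i|F(\zeta_i)|\le\exp\Bigl(C|x|^2-c\sum_i\sin^2\ip t{\eta_i}\Bigr).
\]
The terms $\ip t{At}$ cancel in $|\Psi|\varphi$. By Lemma \ref{pat}(d), on the part in question,
\[
|\Psi|\varphi\le\exp(Cb_n^2+C\bar p-cn^{4/5}),
\]
while $\operatorname{vol}\mathbb T\le e^{Cp\log n}$.

\medskip\noindent{\it Step 4: Comparison of the densities.}
We claim that for every polynomial $Q$ of degree at most two with $\int Q^2q\le1$,
\begin{equation}\label{main}
\int\bigl|\pi([y])\mathbf 1_{\{|[y]|\le b_n\}}-q(y)\bigr|\,|Q(y)|\,dy\le C\Delta .
\end{equation}
Put $j=q([y])/q(y)$, $z'=x([y])+\mathrm it$ and $\Omega=\{|[y]|\le b_n,\ |t|\le n^{2/5}\}$. All $L^k$-norms in this step refer to $\bE$. The moments of a Gaussian polynomial of degree two are comparable, so $\|Q\|_{L^8}\le C$. The probability of $\Omega^c$ is negligible. We need three more estimates.

First,
\begin{equation}\label{j}
\|j-1\|_{L^8}\le C\sqrt\alpha .
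\end{equation}
On the cell $y_0+D$ we have $\log j=-\ip w{y-y_0}+O(\alpha)$, where $w=\nabla\log q(y_0)$. The variable $\ip wU$ is centered and subgaussian with variance parameter $4|w|^2/n$. Therefore
\[
\int_{y_0+D}|j-1|^8q\le Cq(y_0)\operatorname{vol}(D)\,\bigl(\alpha+|w|^2/n\bigr)^4e^{C|w|^2/n}.
\]
Jensen's inequality gives $q(y_0)\operatorname{vol}(D)\le C\int_{y_0+D}q$, and $|w|^2\le C(|y-\bar y|^2+\alpha)$ on the cell. Summing over the cells proves \eqref{j}.

Second, $|z'-z|\le C\sqrt\alpha$, so $|R(z')-R(z)|\le C\sqrt\alpha\,|\nabla R(z)|+C\alpha$. By \eqref{L2} and \eqref{expo},
\begin{equation}\label{Rprime}
\|R(z')\|_{L^2}\le C\Delta,\qquad\|e^{R(z')}\|_{L^8}\le C .
\end{equation}

Third, we remove the cutoff. Let $\zeta_i'=\ip{z'}{\eta_i}$ and $I=\{i:|\zeta_i'|\ge\delta\}$. Then
\[
\Psi(z')e^{-R(z')}=\prod_{i\in I}F(\zeta_i')\exp\bigl(-v(\zeta_i')^2/2-g(\zeta_i')\bigr),
\]
and each factor has modulus at most $\exp(C|\zeta_i'|^2)$. By \eqref{small}, $|\ip{z-\bar x}{\eta_i}|\ge|\zeta_i'|/4$ for $i\in I$. So the product has modulus at most $e^{CY_I}$, where
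\[
Y_I:=\sum_{i\in I}|\ip{z-\bar x}{\eta_i}|^2\ge|I|\delta^2/16 .
\]
On $\Omega$ we have $|I|\le Cn^{4/5}$. For a fixed set $I$ of size $k\le Cn^{4/5}$, the variable $Y_I$ is a non-negative quadratic form in a centered Gaussian vector. Its mean is at most $Ck\alpha$, and by Lemma \ref{pat}(a) its eigenvalues are at most $Cn^{-1/5}\log n$. Hence $\bE\exp(n^{1/6}Y_I)\le e^{Ck}$, and
\[
\bE\bigl[e^{2CY_I};\,Y_I\ge k\delta^2/16\bigr]\le\exp(-ckn^{1/6}).
\]
There are at most $n^k$ such sets. Summing over $k\ge1$, we find that
\begin{equation}\label{cut}
\bigl\|\bigl(\Psi(z')e^{-R(z')}-1\bigr)\mathbf 1_\Omega\bigr\|_{L^2}\quad\text{is negligible.}
\end{equation}

By Step 3, the left side of \eqref{main} is at most $\bE[|Q|\,|j\Psi(z')\mathbf 1_\Omega-1|]$ plus a negligible term. Write
\begin{align*}
j\Psi(z')\mathbf 1_\Omega-1={}&(j-1)+j\bigl(e^{R(z')}-1\bigr)\\
&+je^{R(z')}\bigl(\Psi(z')e^{-R(z')}-1\bigr)\mathbf 1_\Omega-je^{R(z')}\mathbf 1_{\Omega^c}.
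\end{align*}
Now \eqref{main} follows from $|e^\zeta-1|\le|\zeta|(1+|e^\zeta|)$, the estimates \eqref{j}--\eqref{cut} and H\"older's inequality.

\medskip\noindent{\it Step 5: Conclusion.}
Given $|W|\le b_n$, the density of $W+U$ is proportional to $\pi([y])\mathbf 1_{\{|[y]|\le b_n\}}$. By \eqref{main} with $Q=1$, the normalizing factor is $1+O(\Delta)$. By Lemma \ref{loc}, $P(|W|>b_n)$ is negligible, and $|Q(W+U)|$ is bounded by a power of $n$. So the density $\psi$ of $W+U$ satisfies
\[
\int|\psi-q|\,|Q|\le C\Delta
\]
for all $Q$ as in \eqref{main}. The choice $Q=1$ gives $\dtv(W+U,N(\bar y,\Gamma))\le C\Delta$.

The vector $U$ is centered, and $|\operatorname{Cov}U|\le C\sqrt p/n$. Linear and quadratic $Q$ therefore show that the mean and the covariance matrix of $W$ are within $C\Delta$ of $\bar y$ and $\Gamma$, both in the Euclidean norm. For small $\eps_0$ it follows that $\gamma_n$ is $\kappa$-regular for a constant $\kappa$. Pinsker's inequality gives $\dtv(\gamma_n,N(\bar y,\Gamma))\le C\Delta$. This proves the bound on $\dtv$, and Proposition \ref{round} gives the bound on $\dc$.
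\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We take $K_0\ge1$, so that $p\ge\sqrt n$. Let $Z$ be an independent standard normal vector and $X=\beta W+\sqrt\beta Z$. Conditioning on $Z$ shows that
\[
\dc(X,\beta G+\sqrt\beta Z)\le\dc(W,G)
\]
for every Gaussian vector $G$ independent of $Z$. So it suffices to bound $\dc(X,\gamma)$ from below, uniformly over $\gamma=N(\mu,\Gamma)$ with $\Gamma\ge\beta\,\Id$.

We fix a large integer $K_1$, then a larger integer $K$, and then a larger integer $\Lambda$. Let $\mathcal B=\{|x|\le K\sqrt p\}$, and let $\delta,g,G_0,G_1$ be as in Lemma \ref{hess}.

\medskip\noindent{\it Step 1: A regular measure close to the law of $X$.}
Put $R_k(x)=\chi(|x|/(K\sqrt p))\,G_k(x)$ for $k=0,1$, and
\[
\nu(dx)\propto\exp\Bigl(-\frac{|x|^2}{2\beta}+\ip xm+\frac v2\ip x{Mx}+R_0(x)+R_1(x)\Bigr)dx .
\]
By \eqref{g}, $|g''(s)|\le C\min\{|s|,1\}$. Hence $\|\nabla^2G_1\|=O(\sqrt\alpha)$ on $2\mathcal B$. For $x\in2\mathcal B$, only $O(n\sqrt\alpha)$ sites have $|\ip x{\eta_i}|>\alpha^{1/4}$. So Lemma \ref{pat}(a) gives $\|\nabla^2(G_0+G_1)\|=o(1)$ on $2\mathcal B$.

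The functions $G_k$ and their gradients vanish at $0$. Thus, on all of $\R^p$,
\begin{equation}\label{Rk}
\|\nabla^2R_k\|+\frac{|\nabla R_k|}{K\sqrt p}\le C\sup_{2\mathcal B}\|\nabla^2G_k\|=o(1).
\end{equation}
As $\beta v<1$, the measure $\nu$ is $\kappa$-regular for large $n$, with $\kappa$ independent of $K_1,K,\Lambda$. Its mode has norm at most $C|m|\le C\sqrt p$, and integration by parts bounds the mean square distance from the mode by $Cp$. By (F1), $\nu(\mathcal B^c)\le e^{-p}$ for large $K$. We claim that
\begin{equation}\label{close}
\dtv(X,\nu)=O(\alpha).
\end{equation}

By Lemma \ref{loc}, $P(X\notin\mathcal B)\le e^{-p}$. By \eqref{tilt}, the density of $X$ is proportional to
\[
\exp\Bigl(-\frac{|x|^2}{2\beta}+\ip xm+\sum_if(\ip x{\eta_i})\Bigr)P_x(|W|\le\rho\sqrt n),
\]
where under $P_x$ the spins are independent with means $\tanh(a+\ip x{\eta_i})$. For $x\in\mathcal B$ the $P_x$-mean of $|W|^2$ is $O(p)$, so the last factor is $1-O(\alpha)$. Let $\nu_1$ be the probability measure on $\mathcal B$ obtained by dropping this factor, and let $\nu_2=\nu(\cdot|\mathcal B)$. Their densities are proportional on the set where $\max_i|\ip x{\eta_i}|\le\delta$. It remains to show that this set has almost full measure under both.

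We use a cavity argument. Fix $i$ and $l\in\{1,2\}$. We can write $d\nu_l\propto e^{\psi}d\nu'$, where the probability measure $\nu'$ on $\mathcal B$ does not depend on $\xi_i$, and $|\psi(x)|\le C(1+\ip x{\eta_i}^2)$. With $A_i=\{|\ip x{\eta_i}|>\delta\}$, Jensen's inequality gives
\[
\nu_l(A_i)\le\nu'(e^\psi\mathbf 1_{A_i})\,\nu'(e^{-\psi}).
\]
For fixed $x\in\mathcal B$, the variable $\ip x{\eta_i}$ has subgaussian tails on the scale $K\sqrt\alpha$. H\"older's inequality therefore gives $\E_\xi\nu_l(A_i)\le n^{-5}$ for large $\Lambda$. By Markov's inequality and the Borel-Cantelli lemma, almost surely $\nu_l(\bigcup_iA_i)\le n^{-2}$ for all large $n$. This proves \eqref{close}.

\medskip\noindent{\it Step 2: Distant Gaussian measures.}
Let $\mu_\nu$ be the mean of $\nu$. By (F1), for a unit vector $e$ the slab $\{|\ip e{x-\mu_\nu}|\le K_1^{1/4}\}$ has $\nu$-measure at least $1-CK_1^{-1/2}$. If $\|\Gamma\|>K_1$, let $e$ be a top eigenvector of $\Gamma$. If $\|\Gamma\|\le K_1$ and $|\mu-\mu_\nu|>K_1$, let $e$ be the direction of $\mu-\mu_\nu$. In both cases the slab has $\gamma$-measure at most $CK_1^{-1/4}$. Hence
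\begin{equation}\label{far}
\dc(\nu,\gamma)\ge1-CK_1^{-1/4},
\end{equation}
with $C$ independent of $K_1$.

\medskip\noindent{\it Step 3: The remaining Gaussian measures.}
Now let $\|\Gamma\|\le K_1$ and $|\mu-\mu_\nu|\le K_1$. Then $\gamma(\mathcal B^c)\le e^{-p}$ for large $K$. So the cutoff in $R_k$ has a negligible effect on the $\gamma$-integrals of the derivatives below. In this step, constants may depend on $K_1,K,\Lambda$. We check the assumptions of Proposition \ref{detect} for $L=\log(d\nu/d\gamma)$.

By \eqref{Rk} and Lemma \ref{hess}, we have $\|\nabla^2R_1\|=o(1)$, and we may take
\begin{equation}\label{theta}
\theta\sqrt p=C\eps_n\bigl(1+\sqrt\alpha\log^3n\bigr).
\end{equation}

For sign vectors $\omega,\omega'\in\{-1,1\}^p$, with $\omega^S=\prod_{\mu\in S}\omega^\mu$, we have
\begin{equation}\label{cube}
\ip\omega{\omega'}^3=6\sum_{|S|=3}\omega^S(\omega')^S+(3p-2)\ip\omega{\omega'}.
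\end{equation}
Both families $(\xi_1^S)_{|S|=3}$ and $(\xi_1^\mu)_{\mu\le p}$ are orthonormal, also under our convention $\xi_1^1=1$. Since $\nabla^3G_1(x)=n^{-1/2}\E_\xi[g'''(\ip x{\eta_1})\xi_1^{\otimes3}]$, Bessel's inequality gives
\[
|\nabla^3G_1|^2\le\frac{3p+4}n\sup|g'''|^2 .
\]
Hence $\gamma(|\nabla^3R_1|^2)\le C\alpha$.

Finally, up to a negligible error,
\[
\gamma(\nabla^rL)=\sum_ic_i\eta_i^{\otimes r},\qquad c_i=\gamma\bigl(g^{(r)}(\ip x{\eta_i})\bigr).
\]
We have $|g^{(r)}(s)-f^{(r)}(0)|\le C(1+\delta^{-1})|s|$. Therefore
\[
\sum_i|c_i-f^{(r)}(0)|^2\le C(1+\delta^{-2})\,p=o(n).
\]
As $f^{(r)}(0)\ne0$, Lemma \ref{pat}(c) and (F4) give
\begin{equation}\label{tau}
\tau^2=\Var_\gamma L\ge c\,\eps_n^2 .
\end{equation}
So Proposition \ref{detect} applies as soon as $\eps_n/\sqrt\alpha$ exceeds a constant.

\medskip\noindent{\it Step 4: Conclusion.}
By \eqref{theta} and \eqref{tau}, Proposition \ref{detect}(a) gives, for the measures of Step 3,
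\begin{equation}\label{one}
\dc(\nu,\gamma)\ge1-C(1+\alpha\log^6n)/\eps_n^2 .
\end{equation}
If $\alpha\log^6n\ge1$, then $\eps_n^2\ge n/\log^{24}n$, and the right side is $1-o(1)$. If $\alpha\log^6n<1$, then $\theta\sqrt p\le C\tau$, and Proposition \ref{detect}(b) gives $\dc(\nu,\gamma)\ge c\min\{1,\eps_n\}$.

For the first assertion, fix $K_1$ such that the right side of \eqref{far} is at least $1/2$, and then choose $K_0$ as required in Step 3. The assertion follows from \eqref{close}, because $\alpha=o(\min\{1,\eps_n\})$.

If $\eps_n\to\infty$, the right side of \eqref{one} tends to $1$ for every $K_1$. With \eqref{close} and \eqref{far} we obtain
\[
\liminf_{n\to\infty}\,\inf_\gamma\dc(W,\gamma)\ge1-CK_1^{-1/4}
\]
almost surely. Letting $K_1\to\infty$ through the integers completes the proof.
\end{proof}

\section{Appendix}

In both proofs the exceptional probabilities are summable in $n$, so the Borel-Cantelli lemma applies.

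\begin{proof}[Proof of Lemma \ref{pat}]
Part (a) and the upper bounds in (c) are not affected by changing the signs of the vectors $\xi_i$. For these we may use the original patterns.

(a) With probability at least $1-2e^{-u^2}$, the singular values of a $k\times p$ matrix of independent uniform signs lie within $C(\sqrt p+u)$ of $\sqrt k$; see \cite[Theorem 4.6.1]{Ver}. For the first claim take $k=n$ and $u^2=2\log n$. For the second take $u^2=4k\log(en/k)$, and sum over $k$ and over the at most $(en/k)^k$ sets of size $k$.

(b) The coordinates of $m$ are independent, centered and subgaussian. This gives $|m|^2\le C\bar p$. Let $m^{(i)}$ be $m$ without the contribution of site $i$. Then
\[
\ip m{\eta_i}=\ip{m^{(i)}}{\eta_i}+x^*(p-1)/n,
\]
and the second claim follows from Hoeffding's inequality given $m^{(i)}$. By (a), the $k^{\rm th}$ largest of the numbers $\ip m{\eta_i}^2$ is at most $C\bar\alpha\log(en/k)$ for $k\ge p$. Thus $\sum_i\ip m{\eta_i}^4\le C\bar\alpha^2(p\log^2n+n)$.

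(c) Let $V$ be the matrix with rows $(\xi_i^S)_{|S|=3}$. By \eqref{cube}, the Gram matrix of the tensors $\xi_i^{\otimes3}$ has norm at most $6\|V\|^2+3pn\|M\|$. The first term is absent if $p\le2$. Otherwise the rows of $V$ are independent and isotropic, with squared length $N=\binom p3$. The matrix Chernoff inequality \cite[Theorem 1.1]{Tro} bounds the probability of $\|V\|^2\ge u$ by $N(en/u)^{u/N}$ for $u\ge n$.

Take $u=30(p^3+np)$. If $p\ge n^{2/5}$, then $en/u\le n^{-1/5}$ and $u/N\ge180$. If $p\le n^{2/5}$, then $en/u\le1/10$ and $u/N\ge n^{1/5}$. In both cases the probability is summable. Dividing by $n^3$ proves the first claim.

For $p\ge\sqrt n$ we have $\alpha/n\le\alpha^3$, which gives the second claim for $r=3$. For $r=4$ apply it to the coefficients $c_i\eta_i^\mu$ and sum over $\mu$.

For $r=4$ the last claim follows from $\sum_{i,j}\ip{\eta_i}{\eta_j}^4\ge n\alpha^4$. For $r=3$, let $\xi_i'$ be $\xi_i$ without its first coordinate. Then
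\[
n^3\Bigl|\sum_i\eta_i^{\otimes3}\Bigr|^2\ge n(p-1)^3+2\sum_{i<j}\ip{\xi_i'}{\xi_j'}^3 .
\]
The terms of the last sum are centered and uncorrelated, with variance at most $15p^3$. By Chebyshev's inequality the right side is at least $np^3/2$, except with probability $O(p^{-3})=O(n^{-3/2})$.

(d) For $t\in\mathbb T$ the numbers $\cos(2t_\mu/\sqrt n)$ are at most $\exp(-2t_\mu^2/n)$, and they are non-negative for $\mu\ge2$. Hence, for $|t|\ge n^{2/5}$,
\[
\E_\xi\sin^2\ip t{\eta_i}=\frac12\Bigl(1-\prod_\mu\cos\frac{2t_\mu}{\sqrt n}\Bigr)\ge\frac{1-e^{-2|t|^2/n}}2\ge\frac{n^{-1/5}}2 .
\]
By Chernoff's bound, the sum over $i$ is at least $n^{4/5}/4$, except with probability $\exp(-n^{4/5}/16)$. The sum is $n$-Lipschitz in $t$. A union bound over a net of mesh $1/n$, which needs at most $e^{Cp\log n}$ points, finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{hess}]
Constants may depend on $K$ and $\Lambda$. Write $x=\sqrt p\,e$ with $|e|\le2K$, and put $\phi(s)=\alpha^{1-r/2}g''(\sqrt\alpha\,s)$. By \eqref{g} and the choice of $\delta$,
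\[
\phi(0)=0,\qquad|\phi'(s)|\le C|s|^{r-3},\qquad|\phi(s)|\le C\log n .
\]
For a unit vector $w$ let $Y_i(e)=\phi(\ip e{\xi_i})\ip w{\xi_i}^2$. Then
\[
\ip w{\nabla^2G_0(x)w}=\frac{\alpha^{r/2-1}}n\,\mathcal S(e),\qquad\mathcal S(e):=\sum_i\bigl(Y_i(e)-\E_\xi Y_i(e)\bigr).
\]
By Khintchine's inequality, the increment $Y=Y_i(e)-Y_i(e')$ satisfies $\|Y\|_{L^4}\le C|e-e'|$. Also $|Y|\le C\ip w{\xi_i}^2\log n$. For $k\ge2$, Cauchy-Schwarz gives
\[
\E_\xi|Y|^k\le\|Y\|_{L^4}^2\bigl(\E_\xi|Y|^{2k-4}\bigr)^{1/2}\le C\,k!\,|e-e'|^2(C\log n)^{k-2}.
\]
Bernstein's inequality shows that, with probability at least $1-2e^{-u}$,
\begin{equation}\label{bern}
|\mathcal S(e)-\mathcal S(e')|\le C\bigl(|e-e'|\sqrt{nu}+u\log n\bigr).
\end{equation}

Take nets of the ball $\{|e|\le2K\}$ with mesh $2^{1-l}K$ and at most $(3\cdot2^l)^p$ points, for $0\le l\le\lceil5\log_2n\rceil$, starting with $\{0\}$. Link each point of level $l\ge1$ to a nearest point of level $l-1$. Apply \eqref{bern} with $u=C'lp$ to all these links and to all $w$ in a $1/4$-net of the sphere. For a large constant $C'$ the total exceptional probability is at most $e^{-p}$.

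The function $\mathcal S$ is $n^3$-Lipschitz, so the error beyond the last level is bounded. Summing along the chain gives
\[
|\mathcal S(e)|\le C\bigl(\sqrt{np}+p\log^3n\bigr)
\]
for all $|e|\le2K$ and all $w$ in the net. Passing to the operator norm costs a factor $2$. The lemma follows, since $\sqrt p\,\alpha^{r/2-1}\sqrt{np}/n=\eps_n$.
\end{proof}

\end{document}
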